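\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,bm,cite,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\nxt}{\operatorname{next}}

\title{One Slot of Delay Makes Exactly Optimal Pulling Uncomputable for the Discounted Age of Incorrect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a monitor that tracks a finite Markov source by paying for samples over a reliable link. It uses the maximum a posteriori (MAP) estimate and minimizes the discounted sum of the age of incorrect information (AoII) and the request costs. Zanni, Assaad, and Soleymani showed that, if a sample can be used in the slot in which it is requested, then a look-up table with one waiting time per source state is optimal. We show that this result cannot be extended to a delay of one slot. We first reduce the delayed problem exactly to the last sample, its age, and one real number. This gives $\varepsilon$-optimal policies from a finite model whose size is polynomial in the number of states, the effective horizon, and $1/\varepsilon$. We then prove that exactly optimal policies are uncomputable. There is an integer $N$ such that, for every rational discount factor, no algorithm returns an optimal time for the first request on all rational instances with an irreducible aperiodic $N$-state source. This holds even if that time is promised to be slot 2 or slot 3. It is also undecidable whether some optimal policy uses only finitely many waiting times. For the same sources without delay, an optimal table is computable. The proof stores the configuration of a counter machine in the conditional mean of the AoII, so that each optimal waiting time executes one instruction.
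\end{abstract}

\section{Introduction}\label{sec:introduction}
A monitor that tracks a remote process is harmed both by being wrong and by staying wrong. The age of incorrect information (AoII) \cite{maatouk} measures the two effects together. For a source $X_t$ and an estimate $\hat X_t$, it evolves as
\begin{equation}
\Delta_t=(\Delta_{t-1}+1)\,\mathbbm{1}\{X_t\neq\hat X_t\}.
\label{eq:aoii}
\end{equation}
In a pull-based system, the monitor decides when to request a sample without seeing $X_t$ or $\Delta_t$. The resulting control problem is partially observed.

Zanni, Assaad, and Soleymani \cite{zanni} showed that this problem has a simple structure for every finite Markov source. The last sample and its age form a sufficient state \cite[Thm.~1]{zanni}. Over a reliable link, an optimal policy is a table that assigns a waiting time to each sample value \cite[Thm.~3]{zanni}. Both results use the convention that a sample corrects the estimate in the slot in which it is taken. We ask how much of this structure remains when the sample arrives one slot later.

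\subsection{Timing Conventions and Related Work}
The unit-delay model is due to Cosandal, Ulukus, and Akar \cite{joint}, who describe it by the joint belief of the source state and the AoII. It is the starting point of \cite{zanni}, where the timing convention is changed. The recent paper \cite{cosandal} treats both conventions for irreducible sources, under an average-cost criterion with a sampling constraint. It solves the zero-delay problem, with a cap on the waiting times, as a semi-Markov decision process. For unit delay, it notes that no optimal solution is available and applies deep reinforcement learning to the joint belief. To our knowledge, no complexity lower bound was known for the unit-delay problem under either criterion.

Exact planning in general partially observable Markov decision processes is undecidable \cite{madani}. That result does not apply here, since it relies on actions that steer a state which stays hidden. Our source is uncontrolled, and every sample reveals its state completely. The only quantity that a sample leaves hidden is the duration of the current error.

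Our proof borrows three ideas. The encoding of counter machines \cite{minsky} by residue-dependent multiplications is Conway's \cite{conway}. Placing a signed linear recurrence inside a stochastic matrix goes back to Turakainen \cite{turakainen}; see also \cite{akshay}. Making an early action compare two computed values is a device used for finite-horizon problems in \cite{balaji}. The new step is to use the mean AoII as a register that the optimal policy reads and rewrites.

\subsection{Main Contributions and Organization}
All results concern a reliable link, maximum a posteriori (MAP) estimation, and the discounted criterion of \cite{zanni}.
\begin{itemize}
\item We show that unit delay adds one real coordinate to the state of \cite{zanni}, namely the conditional mean of the AoII in the slot of the last sample. We derive a finite approximation with an explicit size bound.
\item We prove that an exactly optimal first waiting time is uncomputable under unit delay. The result holds for each rational discount factor and a fixed number of source states. The sources are irreducible and aperiodic, and their MAP estimate equals the stationary mode from the second slot after any sample.
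\item We show that some of these sources force every optimal policy to use infinitely many waiting times, and that this property is undecidable. No finite table of waiting times is then optimal, however it is indexed.
\item We show that an optimal table is computable for the same sources without delay. The delay is therefore the cause of the uncomputability.
\end{itemize}
Section \ref{sec:model} gives the model, and Section \ref{sec:reduction} reduces it. Section \ref{sec:limits} states the main result. Section \ref{sec:construction} constructs the sources, and Section \ref{sec:policy} determines their optimal policies. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Networked System Model}\label{sec:model}
In this section, we specify the delayed system and the optimization problem.

\subsection{Source and Channel Models}
The source is a Markov chain with $N$ states and transition matrix $\bm P$. The initial state $X_0=i_0$ is known and counts as a sample taken in slot $0$, and $\Delta_0=0$. In each slot $t\geq1$, the monitor chooses $a_t\in\{0,1\}$. If $a_t=1$, it receives $X_t$ at the beginning of slot $t+1$. If the latest received sample is $i$ and was taken $n\geq1$ slots ago, the estimate is
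\[
\hat x_i(n)\in\arg\max_k(\bm P^n)_{ik},
\]
with a fixed rule for ties. The AoII follows \eqref{eq:aoii}. We write $e_i$ for the $i$-th unit row vector, and $\bm D_i(n)$ for the identity matrix with the diagonal entry at $\hat x_i(n)$ set to zero.

The \emph{zero-delay model} of \cite{zanni} differs in one respect: when $a_t=1$, it sets $\hat X_t=X_t$, so that $\Delta_t=0$.

\subsection{Main Optimization Problem}
Given a discount factor $\gamma\in(0,1)$ and a price $\lambda\geq0$, the monitor minimizes
\begin{equation}
\mathbb E\Big[\sum_{t=1}^{\infty}\gamma^t(\Delta_t+\lambda a_t)\Big]
\label{eq:objective}
\end{equation}
over all history-dependent policies. Nothing is learned between samples. A policy therefore amounts to choosing, after each sample, the \emph{waiting time} $m\in\mathbb N_{\geq1}\cup\{\infty\}$ from that sampling slot to the next. The first waiting time is the slot of the first request.

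\section{Model Reduction under Delay}\label{sec:reduction}
In this section, we identify what the monitor must remember and show that approximate optimization remains tractable.

\subsection{Parameterization by the Mean Age}
Suppose that the latest sample is $i$. Let $d$ be the conditional mean of the AoII in its slot, given all samples so far. Define the row vectors
\begin{equation}
p_n=e_i\bm P^n,\qquad z_0=d\,e_i,\qquad z_n=(z_{n-1}+p_{n-1})\bm P\bm D_i(n),
\label{eq:recursion}
\end{equation}
and put $d_n(k)=z_n(k)/p_n(k)$ when $p_n(k)>0$. Terms with $p_n(k)=0$ are omitted from all sums.

\begin{theorem}\label{thm:reduction}
The optimal cost of the slots after a sample, discounted to the sampling slot, is a function $V(i,d)$. It is the unique solution with at most linear growth in $d$ of
\begin{equation}
V(i,d)=\min_{m\in\mathbb N_{\geq1}\cup\{\infty\}}\Big\{\sum_{n=1}^{m}\gamma^nz_n\mathbf 1+\gamma^m\Big(\lambda+\sum_kp_m(k)V\big(k,d_m(k)\big)\Big)\Big\},
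\label{eq:bellman}
\end{equation}
where the second term is absent for $m=\infty$. A policy is optimal if and only if it almost surely chooses a minimizer after every sample.
\end{theorem}
\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

In the zero-delay model, every sample resets $d$ to zero. This is why $N$ waiting times suffice there.

\subsection{Truncation of State Space}
Rounding $d$ and truncating the horizon give a finite model.

\begin{theorem}\label{thm:approximation}
Let $\varepsilon>0$, let $\eta=\varepsilon(1-\gamma)^2/2$, and let $H$ satisfy $\sum_{t>H}t\gamma^t\leq\varepsilon/2$. Backward induction on at most $N(H+1)(H/\eta+1)$ states gives a policy whose cost is within $\varepsilon$ of the optimum.
\end{theorem}
\begin{proof}
See Appendix \ref{app:approximation}.
\end{proof}

For the smallest admissible $H$, this size is polynomial in $N$, $1/(1-\gamma)$, and $1/\varepsilon$.

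\section{Limits of Look-Up-Table Policies}\label{sec:limits}
We now compare exact optimization under the two timing conventions, on one class of sources. Call a source \emph{tame} if the following conditions hold:
\begin{itemize}
\item $\bm P$ is rational, irreducible, and aperiodic, and its stationary distribution has a unique mode.
\item Every nonzero eigenvalue of $\bm P$ has a power that is a positive real number. The same holds for the matrix obtained by deleting the row and column of the mode.
\end{itemize}

\begin{theorem}\label{thm:zero}
In the zero-delay model with a reliable link, an optimal table of waiting times is computable from a tame source and rational $\gamma$ and $\lambda$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:zero}.
\end{proof}

A \emph{counter machine} has finitely many control locations and nonnegative integer counters. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. Every partial computable function is computed by such a machine \cite{minsky}. We use machines with two halting locations, which we call output $2$ and output $3$. The following theorem is our main result.

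\begin{theorem}\label{thm:main}
For every such machine $\mathcal M$, there is an integer $N$ with the following property. For each rational $\gamma\in(0,1)$, there is a computable map from inputs of $\mathcal M$ to unit-delay instances $(\bm P,\lambda,i_0)$, with a tame $N$-state source and a rational $\lambda>0$, such that:
\begin{enumerate}
\item[(a)] If $\mathcal M$ halts with output $b\in\{2,3\}$, then $b$ is the only optimal first waiting time, and some optimal policy uses finitely many waiting times.
\item[(b)] If $\mathcal M$ runs forever, then the optimal first waiting times are $2$ and $3$. For every $H$, every optimal policy uses a finite waiting time larger than $H$ with positive probability.
\end{enumerate}
In these instances, $\hat x_i(n)$ is the stationary mode for all $i$ and all $n\geq2$.
\end{theorem}
\begin{proof}
See Sections \ref{sec:construction}--\ref{sec:policy} and Appendix \ref{app:main}.
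\end{proof}

\begin{corollary}\label{cor:main}
There is an integer $N$ such that the following holds for each rational $\gamma\in(0,1)$, for unit-delay instances with a tame $N$-state source and a rational price. No algorithm returns an optimal first waiting time, even if it is promised to be $2$ or $3$ and ties may be broken arbitrarily. Moreover, it is undecidable whether some optimal policy uses finitely many waiting times, and for some instances none does.
\end{corollary}
\begin{proof}
Let $\mathcal M$ run program number $e$ on input $e$. If that program halts with output $3$, let $\mathcal M$ output $2$; if it halts with any other output, let $\mathcal M$ output $3$. By diagonalization, no total computable function agrees with $\mathcal M$ wherever $\mathcal M$ halts. By Theorem \ref{thm:main}, an algorithm for the first waiting time would give such a function. An algorithm for the second question would decide whether $\mathcal M$ halts, which also gives such a function. Finally, $\mathcal M$ is not total, so case (b) occurs.
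\end{proof}

\begin{remark}
Corollary \ref{cor:main} concerns exact optimality. The price in the construction is tuned to a critical value, and the cost difference between the two candidate waiting times can be extremely small. Theorem \ref{thm:approximation} shows that small differences are unavoidable in a result of this kind.
\end{remark}

\section{Source Construction}\label{sec:construction}
In this section, we build the instances of Theorem \ref{thm:main}. The source spends a fraction $1-\theta$ of its time in a state $0$. After a long wait, a nonzero sample has mean age close to a stationary value $d_*$. A deviation of order $\ell\theta^{\ell+3}$ from $d_*$ represents the integer $\ell$. We choose $\lambda$ so that a request at stationarity exactly breaks even. This deviation then decides the next waiting time, and the waiting time sets the next deviation.

\subsection{Arithmetic Form of the Machine}
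A \emph{move} of $\mathcal M$ is an instruction together with the outcome of its test, if it has one. Let $\mathcal I$ be the set of moves, taken disjoint from $\{2,3\}$. By adding an initial instruction, we may assume that every run starts with the same move $\iota$ and never uses it again.

Following \cite{conway}, assign distinct primes to the locations and counters, and let $\Pi$ be their product. The \emph{code} $\ell\geq2$ of a configuration is the product of its location prime, each counter prime raised to the counter value, and a spare prime raised to the number of steps taken. Move $i$ multiplies the code by a fixed rational $c_i=A_i/B_i$ in lowest terms. We take the spare prime so large that $c_i\geq2$ for all $i$. The residue of a code modulo $\Pi$ determines the next move or the output.

When move $i$ is applied to code $\ell$, we associate with it the integer
\begin{equation}
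m=(c_i-1)\ell+2=(A_i-B_i)(\ell/B_i)+2.
\label{eq:wait}
\end{equation}
Here $B_i$ divides $\ell$, because $c_i\ell$ is an integer. Let $T=\Pi\prod_i(A_i-B_i)$. Then $m\bmod T$ determines $\ell/B_i$ modulo $\Pi$, and hence $c_i\ell$ modulo $\Pi$. Thus there are $T$-periodic functions
\[
\nxt_i:\mathbb N_{\geq1}\to(\mathcal I\setminus\{\iota\})\cup\{2,3\},
\]
independent of the input, whose value at \eqref{eq:wait} is the following move or the output. On residues that never arise, we set $\nxt_i=2$. The input enters only through the initial code $\ell_0$.

\subsection{States and Parameters}
Let $\theta=L^{-T}$ for a large integer $L$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$. They depend only on $\mathcal M$ and $\gamma$, and are uniform in the input and in $m$, $d$, and $\ell$. All statements below hold for sufficiently small $\theta$, and we fix one such $\theta$ for all inputs. Define
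\begin{gather*}
d_*=\frac1{1-\theta},\qquad \theta'=\frac{\theta}{2-\theta},\qquad \kappa=\frac\theta4,\qquad K=9\big(4+\max_ic_i\big),\qquad \delta_0=K\ell_0\theta^{\ell_0+3},\\
\mu_i=\theta^{1/(c_i-1)},\qquad \rho_i=\theta\mu_i,\qquad \tau_i(m)=\theta^3\mu_i^{m-2}.
\end{gather*}
These numbers are rational. Note that $\theta\leq\mu_i=o(1)$, that $\delta_0=O(\theta^5)$, and that
\begin{equation}
\theta'(d_*+1)=\theta d_*.
\label{eq:flat}
\end{equation}

The source has the following states:
\begin{itemize}
\item four states $0$, $y$, $h$, and $h'$;
\item a \emph{gate} $g$ and a mirror state $\bar g$ for each $g\in\mathcal G:=\mathcal I\times\{2,3\}$, giving two copies of the machine;
\item the initial state $i_0$ and a mirror state $\bar\imath_0$;
\item \emph{carriers} $(g,j,\pm)$ for $g\in\mathcal G$ and $j\in\mathbb Z/T\mathbb Z$, and $(i_0,j,\pm)$ for $j=1,2$.
\end{itemize}
Their number $N$ depends only on $\mathcal M$. Mirror states are not gates. From now on, all vectors, including $p_m$ and $z_m$, are restricted to the nonzero states.

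Define a probability vector $\nu$ as follows. Set $\nu_y=1/4$, $\nu_h=\kappa/4$, and $\nu_{h'}=(1-\kappa)/4$. For $g=(i,b)$, set
\[
\nu_g=\nu_{\bar g}=
\begin{cases}
\theta,&i\neq\iota,\\
\theta\gamma^{3-b}\big(1-\delta_0/(b-d_*)\big),&i=\iota.
\end{cases}
\]
Spread the remaining mass $1/2-O(\theta)$ evenly over the remaining nonzero states. Finally, put
\[
w=\kappa e_h+(1-\kappa)e_{h'}-e_y,\qquad w_g=e_g+e_{\bar g}-2e_y.
\]

\subsection{Transition Matrix}
We first prescribe how the source law should deviate from stationarity $m$ slots after a gate $g=(i,b)$. For $m\geq1$, let
\begin{equation}
u_{g,m}=\rho_i^m\big(e_{(g,m,+)}-e_{(g,m,-)}\big)-\beta_{i,m}w+\sum_{k\in\mathcal G}\sigma_{g,m,k}w_k,
\label{eq:u}
\end{equation}
where
\[
\beta_{i,m}=\frac{\theta^m\tau_i(m)}8,\qquad
\sigma_{g,m,k}=\xi_{g,m,k}K\nu_k\theta^{m-1}\tau_i(m),\qquad
\xi_{g,m,k}=
\begin{cases}
+1,&k=(\nxt_i(m),b),\\
-2,&\nxt_i(m)=b,\\
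-1,&\text{otherwise}.
\end{cases}
\]
The term in $w$ penalizes early requests. The terms in $w_k$ raise the mean age at the next gate of the same copy and lower it at all other gates. Note that $u_{g,m+T}=\rho_i^Tu_{g,m}$.

For the initial state, let $\chi_b=\theta^2\gamma^{3-b}\delta_0/(b-d_*)=O(\theta^7)$ and
\begin{align*}
u_{i_0,1}&=\theta^2\big(e_{(i_0,1,+)}-e_{(i_0,1,-)}\big),\\
u_{i_0,2}&=\theta^4\big(e_{(i_0,2,+)}-e_{(i_0,2,-)}\big)+\chi_2w_{(\iota,2)}+\alpha_2w,\\
u_{i_0,3}&=\chi_3w_{(\iota,3)}+\alpha_3w,
\end{align*}
with $u_{i_0,m}=0$ for $m\geq4$. The rationals $\alpha_2,\alpha_3\in[-\theta^7,\theta^7]$ are fixed in \eqref{eq:alpha} below.

Let $q_x$ be the vector of transition probabilities from $x$ to the nonzero states. The remaining probability goes to state $0$. For $g=(i,b)$, define
\begin{equation}
\begin{aligned}
q_0&=q_y=\theta\nu, & q_h&=e_y,\qquad q_{h'}=\frac{\theta\nu-\kappa e_y}{1-\kappa},\\
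q_g&=\theta'\nu+\tfrac{\theta}{48}w+u_{g,1}, & q_{\bar g}&=2\theta\nu-q_g,\\
q_{i_0}&=\theta d_*\nu-\tfrac{\theta}{16}w+u_{i_0,1}, & q_{\bar\imath_0}&=2\theta\nu-q_{i_0},\\
q_{(g,m,\pm)}&=\theta\nu\pm\frac{u_{g,m+1}}{2\rho_i^m},\qquad & q_{(i_0,j,\pm)}&=\theta\nu\pm\frac{u_{i_0,j+1}}{2\theta^{2j}}.
\end{aligned}
\label{eq:rows}
\end{equation}
Let $\bm Q$ be the matrix with rows $q_x$, $x\neq0$. Directly from \eqref{eq:rows},
\begin{equation}
\nu\bm Q=\theta\nu,\qquad w\bm Q=w_g\bm Q=(e_y-\nu)\bm Q=0,\qquad u_{x,m}\bm Q=u_{x,m+1}\quad(x\in\mathcal G\cup\{i_0\}).
\label{eq:algebra}
\end{equation}
Each of the vectors $w$, $w_g$, $e_y-\nu$, and $u_{x,m}$ has coordinate sum zero.

\begin{lemma}\label{lem:source}
The rows \eqref{eq:rows} define a tame source with mode $0$. Its MAP estimate is always $0$, except that $\hat x_h(1)=y$. Moreover:
\begin{enumerate}
\item[(a)] For $x\neq h$, let $\varphi_x=P_{xh}/(\theta\nu_h)$. Then $\varphi_x=7/12+o(1)$ for gates, $\varphi_{i_0}=3/4+o(1)$, and $1-o(1)\leq\varphi_x\leq2$ otherwise.
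\item[(b)] From $(x,d)$ with $x\neq h$, we have $p_m\mathbf 1\leq2\theta$ and $z_m\mathbf 1=O(\theta(d+1))$ for $m\geq1$.
\item[(c)] From $(0,0)$, we have $p_m=\theta\nu$ and $z_m=\theta d_*(1-\theta^m)\nu$ for $m\geq1$.
\item[(d)] From $(i_0,0)$, we have $p_m=\theta\nu+u_{i_0,m}$ and $z_m=\theta d_*\nu+m\,u_{i_0,m}$ for $m\geq2$.
\item[(e)] From a gate $g$ with $d=d_*+\delta$, we have, for $m\geq2$,
\begin{equation}
p_m=\theta\nu+u_{g,m},\qquad z_m=\big(\theta d_*+\delta\theta'\theta^{m-1}\big)\nu+(d+m)u_{g,m}.
\label{eq:gatebelief}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:source}.
\end{proof}

\subsection{Request Price}
Let $r=\gamma/(1-\gamma\theta)$ and $\Theta=\theta\nu_hr$. Define a column vector $\Psi(d)=(\Psi_x(d))_{x\neq0}$ of affine functions, together with the price $\lambda$, by
\begin{gather}
\Psi_h(d)=r(d+1),\qquad \Psi_x(d)=\gamma\big(-\lambda+q_x\Psi(d+1)\big)\quad(x\neq h),
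\label{eq:psi}\\
\lambda=\theta\sum_{k\notin\mathcal G}\nu_k\Psi_k(d_*).
\label{eq:price}
\end{gather}
The function $\Psi_x$ describes the rule that requests in every slot until $0$ or $h$ is sampled and then stops. Equation \eqref{eq:price} is the break-even condition.

\begin{lemma}\label{lem:price}
Equations \eqref{eq:psi}--\eqref{eq:price} have a unique solution. It is rational, and each $\Psi_x$ is nondecreasing. For $d\geq0$ and $x\neq h$,
\begin{gather}
\lambda=2\Theta\big(1+O(\theta)\big),\qquad \Psi_x(d)=\gamma\Theta\big[\varphi_x(d+2)-2+O(\theta(d+1))\big],
\label{eq:psiest}\\
w\Psi(d)=\kappa r(d+1)\big(1+o(1)\big),\qquad w_g\Psi(d)=0,\qquad
u_{g,m}\Psi(d)=-\sum_{j\geq0}\gamma^j\beta_{i,m+j}\,w\Psi(d+j),
\label{eq:upsi}
\end{gather}
where $g=(i,b)$. The quantities $\lambda$, $w\Psi$, and $\Psi_g$ do not depend on $\alpha_2,\alpha_3$, and $\Psi_{(i,2)}=\Psi_{(i,3)}$.
\end{lemma}
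\begin{proof}
See Appendix \ref{app:price}.
\end{proof}

By the last statement, we may complete the construction without circularity by setting
\begin{equation}
\alpha_3=\frac{\chi_3\Psi_{(\iota,3)}(3)}{w\Psi(3)},\qquad
\alpha_2=\frac{\chi_2\Psi_{(\iota,2)}(2)-\gamma\chi_3\Psi_{(\iota,3)}(3)}{w\Psi(2)}.
\label{eq:alpha}
\end{equation}
Both numbers are $O(\theta^8)$, so they lie in the permitted range. The whole instance is computable from $\ell_0$ by rational arithmetic.

\section{Optimal Policy for the Constructed Source}\label{sec:policy}
In this section, we solve \eqref{eq:bellman} for the source above. Let $J(x,d)$ be the cost of never requesting while the estimate is frozen at $0$. It is affine in $d$. Define the optimal \emph{gain} $\Phi_x(d)=J(x,d)-V(x,d)$, and write $\Phi_0=\Phi_0(0)$.

After a sample $x\neq h$, the MAP estimate equals the frozen estimate. Subtracting \eqref{eq:bellman} from the $m$-step expansion of $J$ gives
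\begin{equation}
\begin{aligned}
\Phi_x(d)&=\max\Big\{0,\ \sup_{m\geq1}\gamma^mG_x(m,d)\Big\},\\
G_x(m,d)&=-\lambda+(1-p_m\mathbf 1)\Phi_0+\sum_{k\neq0}p_m(k)\Phi_k\big(d_m(k)\big).
\end{aligned}
\label{eq:gain}
\end{equation}
The maximizers are the optimal waiting times, and the value $0$ corresponds to $m=\infty$.

After a sample $h$, the next state is certainly $y$ and is estimated correctly, so a request in that slot is useless. Since $q_y=q_0$, we get $V(h,d)=\gamma V(0,0)$. Also, $J(h,d)=\gamma(d+1)+\gamma J(y,d+1)$ and $J(y,d)=J(0,0)+d\sum_{n\geq1}(\gamma\theta)^n$. Hence
\begin{equation}
\Phi_h(d)=r(d+1)+\gamma\Phi_0.
\label{eq:gainh}
\end{equation}

The first lemma below settles every state that takes no part in the computation, and estimates the gain at the gates.

\begin{lemma}\label{lem:gain}
The optimal gain has the following properties.
\begin{enumerate}
\item[(a)] $\Phi_0=0$ and $\Phi_h=\Psi_h$.
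\item[(b)] $\Phi_x(d)=\Psi_x(d)$ if $x\notin\mathcal G\cup\{0,h\}$ and $d\geq1$, or if $x\in\mathcal G$ and $d\geq2$.
\item[(c)] $0\leq\Phi_g(d)\leq\Theta\max\{d-d_*,0\}$ for $g\in\mathcal G$ and $d\geq1$.
\end{enumerate}
In case (b), $\Psi_x(d)>0$ and the optimal waiting time is $1$. For $g=(i,b)$, $d=d_*+\delta\in[1,2]$, and $m\geq2$,
\begin{equation}
G_g(m,d)=\Lambda_m\Big[\delta-(d+m+1)\tau_i(m)+o(1)\big(|\delta|+m\tau_i(m)\big)\Big],\qquad \Lambda_m:=\tfrac12\Theta\theta^{m-1}.
\label{eq:Gest}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:gain}.
\end{proof}

We say that $\delta$ \emph{represents} $\ell$ if
\[
\tfrac13K\ell\theta^{\ell+3}\leq\delta\leq3K\ell\theta^{\ell+3}.
\]
In particular, $\delta_0$ represents $\ell_0$. The next lemma shows that one optimal wait executes one move, with no accumulation of errors.

\begin{lemma}\label{lem:move}
Suppose that move $i$ applies to code $\ell$ and that $\delta$ represents $\ell$. At the gate $g=(i,b)$ with $d=d_*+\delta$, the unique optimal waiting time is $m=(c_i-1)\ell+2$, and $\Phi_g(d)>0$. If $\nxt_i(m)$ is a move and $k=(\nxt_i(m),b)$, then $d_m(k)-d_*$ represents $c_i\ell$ and does not depend on $b$. Every other gate $k$ has $d_m(k)<d_*$.
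\end{lemma}
\begin{proof}
See Appendix \ref{app:move}.
\end{proof}

A first request in slot $b$ starts copy $b$ of the machine. Appendix \ref{app:main} shows that the two copies earn the same gain unless the machine halts, in which case the value $\xi=-2$ favors the copy named by the output.

\section{Conclusions}\label{sec:conclusion}
We showed that the look-up-table theorem of \cite{zanni} depends on its timing convention. With one slot of delay, the mean AoII survives a sample. Adding this number restores an exact reduction and gives finite approximations. The same number can store an unbounded computation, so exactly optimal requests are uncomputable for a class of irreducible aperiodic sources whose zero-delay problem is solvable. We have not tried to minimize the number of states. Our argument does not decide whether the optimal value can be compared exactly with a given rational number, and it does not cover the average-cost criterion of \cite{cosandal}.

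\appendices

\section{Proof of Theorem \ref{thm:reduction}}\label{app:reduction}
Fix a history that ends with the sample $X_t=i$, and fix a rule for the later requests. By \eqref{eq:aoii},
\[
\Delta_{t+n}=\Delta'_n+\Delta_t\,\mathbbm 1\{X_{t+j}\neq\hat X_{t+j}\text{ for }1\leq j\leq n\},
\]
where $\Delta'_n$ is the AoII restarted from zero in slot $t$. Both $\Delta'_n$ and the indicator depend only on the future source path and on the rule. By the Markov property, they are conditionally independent of $\Delta_t$ given the history. The cost of the rule therefore depends on the history only through $(i,d)$.

Up to and including the next sampling slot, taking expectations in \eqref{eq:aoii} shows that $z_n(k)$ is the conditional mean of $\Delta_{t+n}\mathbbm 1\{X_{t+n}=k\}$. Thus the expected AoII in slot $t+n$ is $z_n\mathbf 1$. After waiting time $m$, the next state is $(k,d_m(k))$ with probability $p_m(k)$. This gives \eqref{eq:bellman}. We have $0\leq V(i,d)\leq\sum_{n\geq1}\gamma^n(d+n)$. Hence the expression in braces tends to its value at $\infty$ as $m\to\infty$, and the minimum is attained.

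Let $C=2/(1-\gamma)$. Since $\sum_kp_m(k)(d_m(k)+C)\leq d+m+C\leq(d+C)(1+1/C)^m$, the Bellman operator is a contraction in the norm
\begin{equation}
\|V\|=\sup_{i,d}\frac{|V(i,d)|}{d+C},
\label{eq:norm}
\end{equation}
with modulus $\gamma(1+1/C)<1$. This proves uniqueness. Finally, telescoping \eqref{eq:bellman} expresses the excess cost of a policy as the expected discounted sum of the excesses of its choices over the minimum. This proves the last claim.\qed

\section{Proof of Theorem \ref{thm:approximation}}\label{app:approximation}
Consider the model that counts only slots $t\leq H$ and rounds $d$ down to a multiple of $\eta$ after each update. Its state consists of the sampling slot, the sample, and the rounded value $\hat d\leq H$. The law of the samples is unchanged.

By \eqref{eq:recursion}, $z_n(k)$ is affine in $d$ with slope in $[0,p_n(k)]$. By induction, $0\leq d-\hat d\leq t\eta$ in slot $t$, and the model underestimates the expected AoII in that slot by at most $t\eta$. For every policy, the model cost is therefore at most the true cost of the first $H$ slots, and falls short of it by at most $\eta/(1-\gamma)^2=\varepsilon/2$. Use an optimal policy of the model and make no request after slot $H$. Since $\Delta_t\leq t$, the later slots add at most $\varepsilon/2$.\qed

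\section{Proof of Theorem \ref{thm:zero}}\label{app:zero}
We use a standard fact. Let $f(n)=\bm a\bm M^n\bm b$ have rational data, and suppose that every nonzero eigenvalue of $\bm M$ has a positive real power. Search for $R$ such that all nonzero eigenvalues of $\bm M^R$ are positive. On each residue class modulo $R$, apart from at most $\dim\bm M$ initial terms, $f$ is a sum of polynomials times powers of distinct positive algebraic numbers. This sum is computable. It either vanishes identically or has the sign of its leading term from a computable index on. We can thus decide whether $f(n)\geq0$ for all $n$.

Applying this to the differences $(\bm P^n)_{ik}-(\bm P^n)_{ik'}$ gives an index after which every MAP estimate is the mode. From that index on, $(p_n,z_n)$ evolves under a fixed block-triangular matrix whose diagonal blocks are $\bm P$ and $\bm P\bm D_i(n)$. By tameness, this matrix has eigenvalues of the required kind. In the zero-delay model, the cost of waiting time $m$ after sample $i$, with continuation values $W$, is
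\[
F_i(m,W)=\sum_{n=1}^{m-1}\gamma^nz_n\mathbf 1+\gamma^m\big(\lambda+(\bm P^mW)_i\big),\qquad z_0=0.
\]
The value for $m=\infty$ is a computable rational. For rational $W$, the fact above decides whether $F_i(m,W)\geq W_i$ for all $m$.

Enumerate the tables in $(\mathbb N_{\geq1}\cup\{\infty\})^N$. For each, compute its rational value vector $W$ and apply this test for every $i$. A table passes exactly when $W$ solves the Bellman equation, that is, when the table is optimal from every state. Such a table exists by \cite[Thm.~3]{zanni}, so the search ends.\qed

\section{Proof of Lemma \ref{lem:source}}\label{app:source}
Inequalities between vectors are entrywise. We have $|w|\leq4\nu$ and $\nu_k|w_k|\leq\nu$ for $k\in\mathcal G$. For $m\geq0$, the coefficients of $u_{g,m+1}/\rho_i^m$ are:
\begin{itemize}
\item $\rho_i=o(\theta)$ on two carriers, whose $\nu$-mass is bounded below;
\item $-\theta^4/(8\mu_i)=O(\theta^3)$ on $w$;
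\item $O(\nu_k\theta^3/\mu_i)=O(\nu_k\theta^2)$ on $w_k$.
\end{itemize}
Hence $|u_{g,m+1}|/\rho_i^m=o(\theta)\nu$. In the same way, $|u_{i_0,j+1}|/\theta^{2j}=o(\theta)\nu$ for $j=0,1,2$, because $\chi_b$ and $\alpha_b$ are $O(\theta^7)$ and $\nu_{(\iota,b)}\geq\gamma\theta/2$. Together with $\theta\nu_y=\kappa$, this shows that all rows are nonnegative. Their sums are at most $2\theta$, except that $q_h\mathbf 1=1$. Part (a) follows from $w(h)=4\nu_h$.

By \eqref{eq:rows}--\eqref{eq:algebra}, each row has the form $q_x=\theta_x\nu+f_x$, where $\theta_x=q_x\mathbf 1$ and $f_x\bm Q^n\mathbf 1=0$ for all $n\geq0$. The recursion $p_{m+1}=p_m\bm Q+(1-p_m\mathbf 1)\theta\nu$ then gives
\[
p_m=\theta\nu+f_x\bm Q^{m-1},\qquad m\geq2.
\]
So $(\bm P^m)_{x0}=1-\theta$ for $m\geq2$, which proves the claim on the MAP estimate. For $x\neq h$, equation \eqref{eq:recursion} becomes $z_1=(d+1)q_x$ and $z_{m+1}=z_m\bm Q+p_{m+1}$. Since $\theta d_*+1=d_*$, induction gives
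\[
z_m=\Big[\theta d_*+\theta^{m-1}\big(\theta_x(d+1)-\theta d_*\big)\Big]\nu+(d+m)f_x\bm Q^{m-1},\qquad m\geq1.
\]
Parts (b)--(e) follow, using \eqref{eq:flat} for (e).

State $0$ has a self-loop, leads to every state, and is reached from every state. The source is thus irreducible and aperiodic. Its stationary distribution is $\omega=(1-\theta,\theta\nu)$, with unique mode $0$. The rows of $\bm Q$ lie in the span of $\nu$, $e_y-\nu$, $w$, and the vectors $u_{x,m}$. The $T$-th power of $\bm Q$ multiplies each of these by $\theta^T$, $0$, or some $\rho_i^T$. Hence every nonzero eigenvalue of $\bm Q$ has a positive $T$-th power. For $\bm P$, extend these vectors by a zero at state $0$ and add $e_0$ to the list. Then $\bm P$ maps both $e_0$ and $\nu$ to $\omega$ and acts as $\bm Q$ on the others, so the same conclusion holds.\qed

\section{Proof of Lemma \ref{lem:price}}\label{app:price}
For fixed $\lambda$, equation \eqref{eq:psi} is a linear system for the slopes, followed by one for the intercepts. Both have the matrix $I-\gamma\bm Q'$, where $\bm Q'$ is $\bm Q$ without the row and column of $h$. This matrix $\bm Q'$ is nonnegative with row sums at most $2\theta$. The solution is therefore unique, has nonnegative slopes, is affine in $\lambda$, and satisfies
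\[
\Psi_x(d)=\gamma\big[-\lambda+\varphi_x\Theta(d+2)\big]+O\big(\theta(\Theta+|\lambda|)(d+1)\big),\qquad x\neq h.
\]
Equation \eqref{eq:price} now reads $\lambda=\Theta(d_*+1)+O(\theta)\Theta+O(\theta)\lambda$, with coefficients that do not depend on $\lambda$. It has a unique solution, which is rational, and \eqref{eq:psiest} follows.

If $f\mathbf 1=0$ and $f(h)=0$, then \eqref{eq:psi} gives
\begin{equation}
f\Psi(d)=\gamma f\bm Q\,\Psi(d+1).
\label{eq:shift}
\end{equation}
Thus $w_g\Psi=0$. Applying \eqref{eq:shift} to the carrier part of \eqref{eq:u} gives $u_{g,m}\Psi(d)=-\beta_{i,m}w\Psi(d)+\gamma u_{g,m+1}\Psi(d+1)$, and iteration gives the series in \eqref{eq:upsi}. Treating the coordinate $h$ separately, \eqref{eq:psi} and \eqref{eq:algebra} also give
\begin{align*}
w\Psi(d)&=\kappa\big[r(d+1)+\gamma\lambda-\gamma\Psi_y(d+1)\big],\\
\Psi_y(d)&=\gamma\big[-\lambda+\theta\,\nu\Psi(d+1)\big],\\
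\nu\Psi(d)&=\nu_hr(d+1)+\gamma\big[-(1-\nu_h)\lambda+\theta\,\nu\Psi(d+1)-\nu_h\Psi_y(d+1)\big].
\end{align*}
The first identity proves the estimate of $w\Psi$.

The last two identities determine the affine functions $\Psi_y$ and $\nu\Psi$ from $\lambda$, $\gamma$, and $\theta$ alone. These determine $w\Psi$. By \eqref{eq:rows} and the series in \eqref{eq:upsi}, they also determine $\Psi_{(i,b)}$, through a formula that involves neither $b$ nor $\alpha_2,\alpha_3$. Finally, \eqref{eq:price} can be written as $\lambda=\theta[\nu\Psi(d_*)-\sum_{g\in\mathcal G}\nu_g\Psi_g(d_*)]$. So $\lambda$ does not depend on $\alpha_2,\alpha_3$ either.\qed

\section{Proof of Lemma \ref{lem:gain}}\label{app:gain}
Consider \eqref{eq:gain}--\eqref{eq:gainh} on the set consisting of $(0,0)$ and all $(x,d)$ with $x\neq0$ and $d\geq1$. The equations refer only to this set, since a nonzero state has AoII at least $1$ when the estimate is $0$. They define a contraction in the norm \eqref{eq:norm}, whose fixed point is the optimal gain.

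By Lemma \ref{lem:source}(a) and \eqref{eq:psiest},
\begin{align}
\Psi_x(d)&\geq\gamma\Theta(d+2)\big(\tfrac1{12}-o(1)\big)&&\text{for the pairs $(x,d)$ in (b)},\label{eq:positive}\\
\Psi_g(d)&<0&&\text{for $g\in\mathcal G$ and $d\leq5/4$}.\label{eq:negative}
\end{align}
The slope of $\Psi_g$ is at most $\Theta$, so $\max\{\Psi_g,0\}$ satisfies (c). The functions satisfying (a)--(c) therefore form a nonempty closed set. It suffices to show that the contraction maps this set into itself. Assume (a)--(c) on the right-hand sides of \eqref{eq:gain}--\eqref{eq:gainh}.

\subsubsection{States $0$ and $h$}
From $(0,0)$, Lemma \ref{lem:source}(c) gives $1\leq d_m(k)<d_*$ for all $k\neq0$. Gates contribute zero by (c). Monotonicity of $\Psi$ and \eqref{eq:price} give $G_0(m,0)\leq0$. Together with \eqref{eq:gainh}, this shows that (a) is preserved.

\subsubsection{States that request immediately}
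For $x\notin\{0,h\}$ and $d\geq1$, every nonzero successor has $d_1(k)=d+1\geq2$. Hence
\begin{equation}
\gamma G_x(1,d)=\Psi_x(d).
\label{eq:one}
\end{equation}
Now let $m\geq2$. By Lemma \ref{lem:source}(a)--(b),
\[
z_m(h)+p_m(h)=2\theta\nu_h(1-p_{m-1}\mathbf 1)+\sum_{k\neq0}\big(z_{m-1}(k)+2p_{m-1}(k)\big)P_{kh}=\theta\nu_h\big[2+O(\theta(d+1))\big].
\]
The state $h$ contributes $r$ times this amount to $G_x(m,d)$. For $k\neq h$, we have $\Phi_k(d')=O(\Theta(d'+1))$, so these states contribute $O(\theta\Theta(d+1))$ in total. By \eqref{eq:psiest}, $G_x(m,d)=O(\theta\Theta(d+1))$. Comparison with \eqref{eq:positive} shows that $m=1$ is the unique maximizer for the pairs in (b). Thus (b) is preserved.

\subsubsection{Gates}
Let $g=(i,b)$, $d=d_*+\delta\in[1,2]$, and $m\geq2$. Write $\sigma_k=\sigma_{g,m,k}$ and $\tau=\tau_i(m)$. Let $\Psi'_k$ be the slope of $\Psi_k$, and let $a=\sum_{k\notin\mathcal G}\nu_k\Psi_k'=\nu_hr(1+O(\theta))$. Substitute \eqref{eq:gatebelief} into \eqref{eq:gain}. The gain is affine outside $\mathcal G$, and its stationary part cancels $\lambda$ by \eqref{eq:price}. This leaves the exact identity
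\begin{equation}
G_g(m,d)=a\delta\theta'\theta^{m-1}+u_{g,m}\Psi(d+m)-\sum_{k\in\mathcal G}\sigma_k\Psi_k(d+m)+\sum_{k\in\mathcal G}p_m(k)\Phi_k\big(d_m(k)\big).
\label{eq:Gexact}
\end{equation}
We estimate the four terms in turn. The first is $\Lambda_m\delta(1+o(1))$. Since $\beta_{i,m}\kappa r=\Lambda_m\tau$ and $\beta_{i,m+j}=\rho_i^j\beta_{i,m}$, equation \eqref{eq:upsi} shows that the second is $-\Lambda_m(d+m+1)\tau(1+o(1))$. The gates have total $\nu$-mass $O(\theta)$, so $\sum_k|\sigma_k|=O(\theta^m\tau)$, and the third term is $O(\theta)\Lambda_mm\tau$. For a gate $k$, equation \eqref{eq:gatebelief} gives
\begin{equation}
p_m(k)=\theta\nu_k+\sigma_k,\qquad p_m(k)\big(d_m(k)-d_*\big)=\delta\theta'\theta^{m-1}\nu_k+(\delta+m)\sigma_k.
\label{eq:signal}
\end{equation}
By (c), the fourth term is thus $O(\theta)\Lambda_m(|\delta|+m\tau)$. This proves \eqref{eq:Gest} for every function satisfying (a)--(c).

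In particular, $G_g(m,d)\leq2\Lambda_m\max\{\delta,0\}\leq\Theta\max\{\delta,0\}$ for $m\geq2$. The same upper bound $\Theta\max\{\delta,0\}$ holds for $\gamma G_g(1,d)$ by \eqref{eq:one}. So (c) is preserved on $[1,2]$, and it follows from (b) for $d\geq2$. The fixed point therefore satisfies (a)--(c), and hence also \eqref{eq:Gest} and \eqref{eq:Gexact}.\qed

\section{Proof of Lemma \ref{lem:move}}\label{app:move}
Since $\delta=o(1)$, equations \eqref{eq:negative} and \eqref{eq:one} give $G_g(1,d)<0$. Let $m=(c_i-1)\ell+2$, so that $\tau_i(m)=\theta^{\ell+3}$. We apply \eqref{eq:Gest} in three ranges.
\begin{itemize}
\item For $2\leq j<m$, the sequence $j\tau_i(j)$ is decreasing, so
\[
j\tau_i(j)\geq(m-1)\theta^{\ell+3}/\mu_i\geq\delta/(3K\mu_i)>2\delta.
\]
Hence $G_g(j,d)<0$.
\item For $j=m$, we have $d+m+1\leq(c_i+4)\ell\leq K\ell/9$. Hence $(d+m+1)\tau_i(m)\leq\delta/3$ and $G_g(m,d)\geq\Lambda_m\delta/2>0$.
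\item For $j>m$, we have $G_g(j,d)\leq2\Lambda_j\delta\leq2\theta\Lambda_m\delta<G_g(m,d)$.
\end{itemize}
Thus $m$ is the unique optimal waiting time, and the gain is positive.

Put $\ell'=c_i\ell$. Then $\theta^{m-2}\tau_i(m)=\theta^{\ell'+3}$. Writing $\xi=\xi_{g,m,k}$, equation \eqref{eq:signal} becomes
\[
d_m(k)-d_*=\frac{\delta\theta'\theta^{m-2}+(\delta+m)\,\xi K\theta^{\ell'+3}}{1+\xi K\theta^{\ell'+3}}=\big(\xi+o(1)\big)Km\,\theta^{\ell'+3}.
\]
The last step uses $\delta\theta'\theta^{m-2}\leq3\theta K\ell\theta^{\ell'+3}$ and $\ell\leq m$. The result is negative when $\xi<0$. When $\xi=1$, the exact expression does not involve $b$. It represents $\ell'$, because $m=\ell'-\ell+2\in[\ell'/2,\ell']$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Lemmas \ref{lem:source} and \ref{lem:price} give the stated properties of the instance. We prove (a) and (b) in three steps.

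\subsubsection{The first request}
Start from $(i_0,0)$. Since $\varphi_{i_0}=3/4+o(1)$,
\[
G_{i_0}(1,0)=-\lambda+2\varphi_{i_0}\Theta+O(\theta\Theta)<0.
\]
For $m\geq4$, Lemma \ref{lem:source}(d) gives $p_m=\theta\nu$ and $d_m(k)=d_*$ for all $k\neq0$. Hence $G_{i_0}(m,0)=0$ by \eqref{eq:price}.

For $m=b\in\{2,3\}$, every gate other than $k=(\iota,b)$ has mean age $d_*$ and zero gain. For this gate,
\[
p_b(k)=\theta\nu_k+\chi_b=\theta^2\gamma^{3-b},\qquad d_b(k)-d_*=\frac{(b-d_*)\chi_b}{p_b(k)}=\delta_0.
\]
The states outside $\mathcal G$ contribute $\lambda+u_{i_0,b}\Psi(b)-\chi_b\Psi_k(b)$. By \eqref{eq:shift},
\[
u_{i_0,3}\Psi(3)=\alpha_3\,w\Psi(3),\qquad u_{i_0,2}\Psi(2)=\alpha_2\,w\Psi(2)+\gamma\alpha_3\,w\Psi(3).
\]
The choice \eqref{eq:alpha} makes that contribution exactly $\lambda$. Therefore
\begin{equation}
\gamma^bG_{i_0}(b,0)=\theta^2\gamma^3\,\Phi_{(\iota,b)}(d_*+\delta_0),\qquad b\in\{2,3\}.
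\label{eq:first}
\end{equation}
Both values are positive by Lemma \ref{lem:move}. The optimal first waiting times are thus the maximizers of \eqref{eq:first}.

\subsubsection{Comparison of the two copies}
Let $v_0=\iota,v_1,\dots$ be the moves of the run, and let $\ell_0,\ell_1,\dots$ be the codes to which they apply. Starting from $\delta_0$, Lemma \ref{lem:move} gives deviations $\delta_j$ representing $\ell_j$ and optimal waiting times $m_j=(c_{v_j}-1)\ell_j+2$. These are the same in both copies. Put $Y_j^b=\Phi_{(v_j,b)}(d_*+\delta_j)\in[0,\Theta]$. Then $Y_j^b$ is $\gamma^{m_j}$ times the right-hand side of \eqref{eq:Gexact} at $m=m_j$. The first two terms there do not depend on $b$, by \eqref{eq:upsi}.

Suppose that $v_j$ is followed by another move. Exactly one gate, $k=(v_{j+1},b)$, has $\xi=1$, and all others have $\xi=-1$. Since $\nu_k=\theta$ and $\Psi_k$ does not depend on $b$, the third term does not depend on $b$. Only $k$ contributes to the fourth term, and $p_{m_j}(k)$ does not depend on $b$. Hence
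\begin{equation}
Y_j^2-Y_j^3=\gamma^{m_j}p_{m_j}(k)\big(Y_{j+1}^2-Y_{j+1}^3\big),\qquad 0<\gamma^{m_j}p_{m_j}(k)\leq\gamma.
\label{eq:difference}
\end{equation}
If the run is infinite, iterating \eqref{eq:difference} gives $Y_0^2=Y_0^3$.

Suppose instead that the machine halts after $v_j$ with output $b$. The fourth term of \eqref{eq:Gexact} then vanishes in both copies. The third term equals
\[
|\xi|\,K\theta^{m_j-1}\tau_{v_j}(m_j)\sum_{k\in\mathcal G}\nu_k\Psi_k(d_*+\delta_j+m_j),
\]
with $|\xi|=2$ in copy $b$ and $|\xi|=1$ in the other copy. The sum is positive by \eqref{eq:positive}. So copy $b$ has the strictly larger gain at step $j$, and by \eqref{eq:difference} also at step $0$. With \eqref{eq:first}, this proves both claims on the first waiting time.

\subsubsection{The set of waiting times}
Suppose that the run is infinite. Any optimal policy chooses some $b\in\{2,3\}$ with positive probability. For each $j$, it then samples $(v_0,b),\dots,(v_j,b)$ with positive probability. By Theorem \ref{thm:reduction} and Lemma \ref{lem:move}, it must next wait exactly $m_j$ slots. Since $m_j\geq\ell_j\geq2^j$, part (b) follows.

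Suppose that the run is finite with output $b$. Use waiting time $b$ first, and then the finitely many $m_j$ as long as the samples follow the run. A first deviating sample is of one of two kinds. If it is $0$, $h$, or a gate, which then has $d\leq d_*$, it is optimal never to request again. Otherwise, Lemma \ref{lem:gain}(b) shows that it is optimal to request in every slot until $0$ or $h$ is sampled, and then to stop. This policy is optimal and uses only the waiting times $1$, $b$, $\infty$, and the $m_j$. This proves part (a).\qed

\end{document}
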